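# Recovery Time of Sigmoidal Hidden Units in Noisy On-Line Learning: A Two-Thirds Law and Its Application to Channel Equalization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We show that on-line gradient descent with a constant step size can destroy the ability of hidden units to follow a changing channel, and we find the rate. The observations may be dependent and nonstationary, but must have unit length and a conditional density bounded above and below. We first treat one hidden layer of error-function units with fixed output weights, under a noise condition met, for example, by uniform inputs with at least 20% label noise. The step size must exceed a constant independent of the width and be small relative to the inverse curvature. This covers every sufficiently small step per unit once the network is wide. A volume argument shows that, from almost every initial point, the weight norm grows like $n^{1/3}$. Consequently, from Gaussian initial weights, the hidden units cannot respond to a change at a typical age $n$ within $o(n^{2/3})$ samples. The same delay holds for logistic units with both layers trained and the output weights clipped, at any positive noise level, if the step sizes are large. The exponent is sharp. On a test channel redrawn every $\tau$ samples, an error-function equalizer with small output weights is asymptotically no better than a coin if $\tau\ll n^{2/3}$, and nearly attains its best performance if $n^{2/3}\ll\tau\ll n$. An equalizer without hidden units does not age on this channel.**

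## I. Introduction

ADAPTIVE equalizers are run with a constant step size so that they remain able to react when the channel changes. Adalı, Liu, and Sönmez [1] examined this ability for neural network equalizers. They showed that the negative log partial likelihood (PL) is well formed in the sense of Wittner and Denker [2], so that gradient descent without hidden units finds a solution whenever one exists. Both papers note that a hidden layer may receive almost no error signal. Nevertheless, the least relative entropy (LRE) equalizer of [1] recovered quickly from a sign change of the channel in simulations with hidden units. This leaves open whether a hidden layer remains adaptive however long it has been trained.

We answer this question negatively in two regimes. The first has error-function units, fixed output weights, strong noise, and arbitrarily small updates. The second has logistic units, training of both layers, any noise level, and large updates. In both, noise drives every hidden unit into saturation for most of the time, and the response time at a typical age $n$ is at least of order $n^{2/3}$. On a test channel in the first regime, we prove a matching recovery result. There, an equalizer facing a change every $\tau$ samples has a useful life of order $\tau^{3/2}$.

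The exponent has a simple explanation. A unit of norm $r$ is updated appreciably by a fraction $1/r$ of the samples. If each such update adds a constant to $r^2$ on average, then $r^3$ grows linearly, and turning the unit takes $r^2$ samples. The difficulty is that, for small updates, the systematic part of the gradient can far exceed the effect of the noise and can point inward. We remove this part exactly by following the volume of weight space together with the norm.

Several earlier results are related. For error-function networks in the limit of infinite input dimension, the order parameter equations show divergence of the weights at large learning rates [3], [4]. Gradient noise is also known to inflate weights in two-layer teacher models [5] and under scale invariance [6], to favor flat minima [7], and to attract networks to states with identical units [8], [9]. The decline of adaptability with age, called loss of plasticity, is documented in [10]. Joudaki *et al.* [11] show that saturated and identical units form invariant traps. Closest to our question, Zhao *et al.* [12] prove that a two-unit rectifier network with weight decay fails to recover on a specific pair of tasks. Our results concern finite networks without weight decay on general data streams. We know of no earlier sharp law for their recovery time.

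Our change of variables is the one behind the entropy production inequality of Ruelle [13] and the identity of Jarzynski [14]. Its success here reflects an elliptic equation satisfied by error-function units. A similar principle was used to study local minima for specially constructed activations in [15]. The moment estimates follow the method of Lamperti [16].

Section II gives the model and the growth laws. Section III derives the recovery time and the tracking threshold, and Section IV concludes. The proofs are in the appendices.

## II. On-Line Distribution Learning with Hidden Units

### A. Problem Formulation

At time $n\ge1$ the equalizer receives $y_n\in\mathbb R^N$, $N\ge3$, normalized so that $|y_n|=1$. It then receives the training symbol $x_n\in\{-1,1\}$. The data are adapted to a filtration $(\mathcal H_n)$, which may also record the channel state. The initial weights $W_0$ are independent of the whole stream. We write $E_n$ for expectation given $W_0$ and $\mathcal H_n$, and $dy$ for the uniform probability on the sphere.

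The network has $q$ hidden units with weights $W=(w^1,\dots,w^q)\in\mathbb R^{Nq}$, and its output is

$$f_W(y)=\sum_{j=1}^q v_j\,h(w^j\cdot y),\qquad h(s)=\int_0^s e^{-t^2/2}\,dt. \tag{1}$$

Except in Section II-C, the output weights $v_j\neq0$ are fixed, as in the soft committee machine [4]. This isolates the hidden layer. The sign change simulated in [1] does not do so, because the output layer can undo it alone.

The cost $\ell(x,f)$ is twice continuously differentiable in $f$. Its error signal $e=-\partial\ell/\partial f$ satisfies $|e|\le K_1$ and $|\partial e/\partial f|\le K_2$. For the probability model $p_W(x|y)=(1+x\tanh f_W(y))/2$, the *PL cost* $-\ln p_W$ has

$$e=x-\tanh f,\qquad K_1=2,\qquad K_2=1.$$

With $s_n^j=w_{n-1}^j\cdot y_n$ and $e_n=e(x_n,f_{W_{n-1}}(y_n))$, gradient descent is

$$w_n^j=w_{n-1}^j+\mu v_je_nh'(s_n^j)\,y_n. \tag{2}$$

Define

$$\delta=\mu\left(K_1\|v\|_\infty+K_2\|v\|_2^2\right),\qquad \psi(s)=(1-s^2)e^{-s^2}.$$

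The number $\delta$ bounds the step size times the norm of the Hessian of the cost. The usual descent condition is $\delta<2$. We use three conditions, of which the first two must hold for every $n$.

**(C1)** Given $\mathcal H_{n-1}$, the vector $y_n$ has a density between $1/A$ and $A$ with respect to $dy$.

**(C2)** There is $a>0$, independent of $n$, such that for all $w$ and $W$,

$$E\{e(x_n,f_W(y_n))^2\,\psi(w\cdot y_n)\mid\mathcal H_{n-1}\}\ \ge\ a\,E\{e^{-(w\cdot y_n)^2}\mid\mathcal H_{n-1}\}.$$

**(C3)** $\delta\le 1/4$, and

$$\kappa:=\frac a2-K_1^2\delta-\frac{K_2}{\mu(1-2\delta)}>0.$$

Condition (C1) requires fresh noise in each coordinate, as when successive input windows share no noise sample. Condition (C2) says that the error power is not concentrated away from the boundary of a unit. No stationarity or mixing is assumed, and the model need not be correctly specified.

*Proposition 1:* Conditions (C1) and (C2) hold, with $a=0.07$, in each of the following cases.

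1) The cost is the PL cost, $v$ is arbitrary, $y_n$ is uniform given $\mathcal H_{n-1}$, and $0.2\le P(x_n=1|y_n,\mathcal H_{n-1})\le0.8$.
2) The input is $y_n=(m_n+z_n)/|m_n+z_n|$, where $|m_n|^2\le5$ and $z_n$ is standard Gaussian and independent of $(\mathcal H_{n-1},x_n,m_n)$. The dimension $N$ exceeds an absolute constant, $|e(\pm1,0)|=1$, and $K_2\|v\|_1\le0.003$.

The proof is in Appendix F. In the second case, $m_n$ may be the output of any nonlinear, time-varying channel with memory, up to a signal-to-noise ratio (SNR) of about 7 dB per window. Both the PL cost and the squared error $\frac12(x-\tanh f)^2$ are allowed there.

For the PL cost and $a=0.07$, (C3) holds whenever

$$\mu\ge40,\qquad \delta\le1/500. \tag{3}$$

These constants are not optimized. The lower bound on $\mu$ does not force large updates, because $\mu$ enters (2) only through $\mu v_j$. If $v_j=1/q$, the step per unit is $\eta=\mu/q$, and (3) covers *every* $\eta\le1/1500$ as soon as $q\ge40/\eta$.

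### B. A Volume Inequality and Large Sample Behavior of the Weights

If the updates were uncorrelated with the weights, their squared lengths would accumulate in $E|W_n|^2$. Our first result shows that a fixed fraction of this growth survives, whatever the channel does within (C2).

*Theorem 1:* Assume (C2) and (C3), and let $W_0$ be standard Gaussian in $\mathbb R^{Nq}$. Then, for every $n$,

$$E|W_n|^2\ \ge\ E|W_0|^2+\kappa\mu^2\sum_{k=1}^nE\left|\nabla_Wf_{W_{k-1}}(y_k)\right|^2. \tag{4}$$

The proof is in Appendix A. It rests on the identity $h''(s)=-sh'(s)$. To first order, a step that reduces $|W|^2/2$ increases the logarithm of volume by the same amount, apart from a rank-one term controlled by (C3). Volume cannot expand indefinitely inside a bounded region.

Put $\rho(w)=(1+|w|^2)^{1/2}$. Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they may depend on the network, the step sizes, and the constants in the conditions. They do not depend on the times involved or on the particular stream.

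*Theorem 2:* Assume (C1)–(C3). For Lebesgue almost every $W_0$, almost surely, for all large $n$ and every $j$,

$$cn^{1/3}\le|W_n|\le Cn^{1/3},\qquad cn^{2/3}\le\sum_{k<n}\frac1{\rho(w_k^j)}\le Cn^{2/3}. \tag{5}$$

If $W_0$ is standard Gaussian, then also, for all $n\ge1$ and every $j$,

$$\sum_{k<n}E\,\frac1{\rho(w_k^j)}\le Cn^{2/3}. \tag{6}$$

The proof is in Appendix B. The second part of (5) says that *each* unit has norm of order $n^{1/3}$ at most times up to $n$. Changes of the channel that respect the conditions cannot reverse this.

The exceptional set of initial weights cannot be removed. Take the PL cost, $v_j=1/q$, uniform inputs, and independent fair labels. If all units start with the same weights, they keep a common value $w$. For $|w|\ge1$, the conditional drift of $|w|^2$ is

$$-2\eta E\{sh'(s)\tanh h(s)\}+\eta^2E\{e^2h'(s)^2\}\le\frac{-c\eta+C\eta^2}{\rho(w)},$$

where $c$ and $C$ depend only on $N$. For small $\eta$ this is negative, and supermartingale convergence forces $w$ to return to the unit ball infinitely often. Thus the norm has no outward drift that is valid at all states. With $q=1$, the same example shows that a lower bound on $\mu$ is necessary.

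### C. Training of Both Layers

The estimate (6), on which the recovery bound rests, is not confined to error-function units or to strong noise. Consider the LRE algorithm of [1]: the cost is the PL cost, $h(s)=1/(1+e^{-s})$, and both layers are trained. We clip the output weights to an interval $[-V,V]$, so that

$$\begin{aligned}w_n^j&=w_{n-1}^j+\mu_2v_{j,n-1}e_nh'(s_n^j)\,y_n,\\ v_{j,n}&=\operatorname{clip}_{[-V,V]}\left(v_{j,n-1}+\mu_1e_nh(s_n^j)\right).\end{aligned} \tag{7}$$

*Theorem 3:* Assume (C1), and assume $P(x_n=x|y_n,\mathcal H_{n-1})\ge p>0$ for $x=\pm1$ and all $n$. There is $\mu_*=\mu_*(N,A,p)$ such that, if $\mu_2\min(\mu_1,V)\ge\mu_*$, then (6) holds for the algorithm (7). This is true for every width and every fixed initial state with $|v_{j,0}|\le V$, and $C$ may depend on that state.

The proof is in Appendix C. The data assumptions hold for the Gaussian channel of Proposition 1 with any bound on $|m_n|$, hence at any SNR, if $x_n$ is equiprobable given the past.

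## III. Recovery from Abrupt Changes and Application to Channel Equalization

### A. Recovery Time

We measure the change in a hidden unit by

$$d(w,w')=\int|h(w\cdot y)-h(w'\cdot y)|\,dy.$$

Suppose that the stream is replaced after time $T$ by a new one, and let $w_{T,k}^j$ be the weights $k$ samples later. The new stream may depend on $T$ and need only satisfy (C1).

*Theorem 4:* In the setting of Theorem 2 with standard Gaussian $W_0$, or in that of Theorem 3, for all $n,\tau\ge1$ and every $j$,

$$\frac1n\sum_{T<n}E\max_{k\le\tau}d(w_{T,k}^j,w_T^j)\ \le\ C\left(\frac{\tau}{n^{2/3}}\right)^{1/2}. \tag{8}$$

The proof is in Appendix D. For most change times, the hidden layer therefore computes essentially the same functions throughout the next $o(n^{2/3})$ samples.

When the output weights are fixed, the expected cost under the new channel differs between $W$ and $W'$ by at most $K_1A\sum_j|v_j|\,d(w^j,w'^j)$. Hence no recovery takes place during this period. The well-formed property gives no protection, since the theorem includes the PL cost.

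### B. Tracking Threshold for Adaptive Equalization

To show that the exponent is sharp, we use the following test channel. Divide time into blocks of length $\tau$, and draw an independent uniform unit vector $u$ for each block. Within the block, the symbols are independent and equiprobable, and $y$ has density $1+x\,u\cdot y/2$ given $x$. Equivalently, $y$ is uniform and $E\{x|y,u\}=u\cdot y/2$. The first case of Proposition 1 applies.

The mean gain in log PL over a fair coin is

$$\Lambda_n=\frac1n\sum_{k=1}^nE\ln\left(2p_{W_{k-1}}(x_k|y_k)\right). \tag{9}$$

It equals a constant minus the expected accumulated relative entropy per sample. Let $\Lambda^*$ be the supremum of $E\ln(2p_W(x|y))$ over $W$ when $u$ is known and $v$ is held fixed.

*Theorem 5:* Run (1) and (2) on the test channel with the PL cost, step sizes satisfying (3), and standard Gaussian $W_0$.

1) For all $n$ and $\tau$, we have $\Lambda_n\le C(\tau/n^{2/3})^{1/2}$. In particular, $\limsup\Lambda_n\le0$ if $\tau/n^{2/3}\to0$.
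2) For every $\epsilon\in(0,1)$ there is $v_*=v_*(N,\epsilon)>0$ with the following property. If $\|v\|_1\le v_*$, $\tau/n^{2/3}\to\infty$, and $\tau/n\to0$, then
$$\liminf\Lambda_n\ge(1-\epsilon)\Lambda^*>0.$$

The proof is in Appendix E. Read with $\tau$ large and $n$ increasing, the theorem says that the equalizer tracks well at ages $\tau\ll n\ll\tau^{3/2}$ and has lost all of its gain at ages $n\gg\tau^{3/2}$.

For comparison, consider the LRE algorithm without hidden units,

$$\theta_k=\theta_{k-1}+\nu\,(x_k-\tanh(\theta_{k-1}\cdot y_k))\,y_k,\qquad\theta_0=0.$$

Define its gain as in (9), and let $\Lambda_{\rm lin}>0$ be the best gain among the vectors $\theta=\lambda u$.

*Proposition 2:* On the test channel, for every $\nu>0$ and all $n$ and $\tau$, this algorithm satisfies

$$\Lambda_n\ge\Lambda_{\rm lin}-2\nu-C\left(\frac1\tau+\frac1n\right).$$

This is a standard regret estimate, proved in Appendix F for completeness. It does not deteriorate with age.

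## IV. Conclusions

A constant step size and a well-formed cost do not by themselves keep a hidden layer adaptive. In the two regimes studied here, the vanishing error signal anticipated in [1] and [2] is produced by the learning algorithm itself, and it delays recovery at a typical age $n$ by at least order $n^{2/3}$. On the test channel with small output weights, this order separates complete failure from nearly optimal tracking.

The result for small updates uses the error function, normalized inputs, fixed output weights, and (C2). We have not proved it for other activations or for a trained output layer, where Theorem 3 requires large steps. Hidden biases and overlapping input windows are also outside the present analysis.

## Appendix A
## Proof of Theorem 1

Fix a sample $(x,y)$, and let $\Phi$ be the map of $W$ defined by (2). Since $|h'|\le1$ and $|h''|\le1$, we have $\|D\Phi-I\|\le\delta\le1/4$. Hence $\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^{Nq}$. Put

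$$s_j=w^j\cdot y,\quad \varepsilon_j=\mu v_je,\quad t_j=\varepsilon_js_jh'(s_j),\quad Q=|\nabla_Wf|^2=\sum_jv_j^2e^{-s_j^2}.$$

Then $|\varepsilon_j|\le\delta$, $|t_j|\le\delta$, and $\mu K_2Q\le\delta$. Because $|y|=1$,

$$\tfrac12\left(|\Phi(W)|^2-|W|^2\right)=\sum_j\left(t_j+\tfrac12\varepsilon_j^2e^{-s_j^2}\right). \tag{10}$$

Using $h''(s)=-sh'(s)$ and writing $\ell''=\partial^2\ell/\partial f^2$, we find

$$D\Phi=\operatorname{diag}_j\left(I-t_jyy^T\right)-\mu\ell''\,\nabla_Wf\,(\nabla_Wf)^T.$$

The determinant formula for a rank-one perturbation gives

$$\det D\Phi=(1-\zeta)\prod_j(1-t_j),\qquad \zeta=\mu\ell''\sum_j\frac{v_j^2e^{-s_j^2}}{1-t_j}. \tag{11}$$

Here $|\zeta|\le\mu K_2Q/(1-\delta)\le\delta/(1-\delta)$, and therefore

$$\ln(1-\zeta)\ge-\frac{|\zeta|}{1-|\zeta|}\ge-\frac{\mu K_2Q}{1-2\delta}.$$

For $|t|\le1/4$ we have $\ln(1-t)\ge-t-t^2/2-|t|^3/2$. Also, since $|s|^3e^{-s^2/2}<2$,

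$$\tfrac12|t_j|^3\le\delta\varepsilon_j^2e^{-s_j^2}\le\delta\mu^2K_1^2v_j^2e^{-s_j^2}.$$

Now define

$$\xi=\tfrac12\left(|\Phi(W)|^2-|W|^2\right)+\ln\det D\Phi(W).$$

When (10) is added to the logarithm of (11), the terms linear in $t_j$ cancel. This leaves

$$\xi\ \ge\ \frac{\mu^2}2e^2\sum_jv_j^2\psi(s_j)-\left(K_1^2\delta\mu^2+\frac{K_2\mu}{1-2\delta}\right)Q.$$

Let $\xi_k$ and $Q_k$ be these quantities at step $k$. Since $W_0$ is independent of the stream, (C2) may be applied at the current weights, and gives

$$E_{k-1}\xi_k\ge\kappa\mu^2E_{k-1}Q_k. \tag{12}$$

For fixed data, $W_0\mapsto W_n$ is a diffeomorphism. Let $J_n>0$ be its Jacobian determinant, let $\varphi$ be the standard Gaussian density on $\mathbb R^{Nq}$, and put

$$Z_n=J_n\,\varphi(W_n)/\varphi(W_0).$$

By the chain rule,

$$|W_n|^2-|W_0|^2=\sum_{k=1}^n\xi_k-\ln Z_n. \tag{13}$$

By independence and a change of variables,

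$$E\{Z_n\mid\text{data}\}=\int\varphi(W_n)J_n\,dW_0=1. \tag{14}$$

The $\xi_k$ and the increments of $W_k$ are bounded, so all terms in (13) are integrable. Jensen's inequality gives $E\ln Z_n\le0$. Taking expectations in (13) and using (12) proves (4). ∎

## Appendix B
## Proof of Theorem 2

Put $\beta(s)=e^{-|s|/2}$. Under $dy$, one coordinate of $y$ has density proportional to $(1-t^2)^{(N-3)/2}$. This density is bounded, is nonincreasing in $|t|$, and is bounded below on $|t|\le1/2$. Hence (C1) gives

$$E_{n-1}\beta(w\cdot y_n)\le\frac C{\rho(w)},\qquad P_{n-1}(|w\cdot y_n|\le1)\ge\frac c{\rho(w)}, \tag{15}$$

with constants depending only on $N$ and $A$. Both of our activations satisfy $(1+|s|)h'(s)\le C\beta(s)$.

*Lemma 1:* Assume (C1), and let $w_n$ be the weights of one unit under (2) or (7). Write $\rho_n=\rho(w_n)$ and $s_n=w_{n-1}\cdot y_n$. Then

$$|w_n-w_{n-1}|\le C\beta(s_n),\qquad|\rho_n-\rho_{n-1}|\le C\beta(s_n)/\rho_{n-1}, \tag{16}$$

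$$E_T\rho_n^3\le\rho_T^3+C(n-T)\qquad(n\ge T), \tag{17}$$

and $\limsup\rho_n^3/n\le C$ almost surely.

*Proof:* The update is $\varepsilon_nh'(s_n)y_n$ with $\varepsilon_n$ uniformly bounded. Therefore

$$|\rho_n^2-\rho_{n-1}^2|=|2\varepsilon_ns_nh'(s_n)+\varepsilon_n^2h'(s_n)^2|\le C\beta(s_n).$$

This proves (16), and shows that $\Delta_n=\rho_n^3-\rho_{n-1}^3$ satisfies $|\Delta_n|\le C\rho_{n-1}\beta(s_n)$. By (15),

$$E_{n-1}|\Delta_n|\le C,\qquad E_{n-1}\Delta_n^2\le C\rho_{n-1}.$$

The first bound proves (17).

We use the following martingale strong law [17, Th. 2.18]. If $D_k$ are martingale differences and $U_k>0$ is predictable and nondecreasing, then $U_n^{-1}\sum_{k\le n}D_k\to0$ almost surely on the event where $U_n\to\infty$ and $\sum_kU_k^{-2}E_{k-1}D_k^2<\infty$.

By (17), $\sum_nn^{-2}E_0\rho_{n-1}<\infty$. The strong law with $D_k=\Delta_k-E_{k-1}\Delta_k$ and $U_k=k$ gives the last assertion. ∎

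Lemma 1 proves the upper bound on $|W_n|$ and the lower bound on the sum in (5). For the other two bounds, let $W_0$ be standard Gaussian and put

$$\Gamma_n=\sum_{k<n}\sum_j\frac1{\rho(w_k^j)}.$$

By (12) and (15),

$$E_{k-1}\xi_k\ge c(\Gamma_k-\Gamma_{k-1}). \tag{18}$$

Equations (10) and (11) show that $|\xi_k|\le C\sum_j\beta(s_k^j)$, so $E_{k-1}\xi_k^2\le C(\Gamma_k-\Gamma_{k-1})$. The sequence $\Gamma_k$ is predictable and tends to infinity, and $\sum_k(\Gamma_k-\Gamma_{k-1})/\Gamma_k^2<\infty$. The strong law with $U_k=\Gamma_k$ therefore yields $\sum_{k\le n}\xi_k\ge c\Gamma_n$ for all large $n$.

By (14), Markov's inequality, and the Borel–Cantelli lemma, $Z_n\le n^2$ for all large $n$. Thus (13) gives, eventually,

$$|W_n|^2\ge c\Gamma_n-2\ln n.$$

We already know that $\Gamma_n\ge cn^{2/3}$ and $|W_n|^2\le Cn^{2/3}$ eventually, so both remaining bounds follow. By Fubini's theorem, they hold almost surely for Lebesgue almost every $W_0$.

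Finally, (13), (18), and $E\ln Z_n\le0$ give $cE\Gamma_n\le E|W_n|^2$. The right side is at most $Cn^{2/3}$ by (17). This proves (6). ∎

## Appendix C
## Proof of Theorem 3

Fix a unit and omit its index. Put

$$B_k=\mu_2|v_k|,\qquad D_k=E_k|w_{k+1}|^2-|w_k|^2.$$

We have $|e|\le2$. Given the input and the past, $|e|\ge1$ with probability at least $p$, because this holds for at least one of the two symbols. Expanding the square and using (15),

$$D_k\ge\frac{cB_k^2-CB_k}{\rho_k}\ge\frac{c_0B_k^2-C_0}{\rho_k},$$

where $c_0$ and $C_0$ depend only on $N$, $A$, and $p$.

The update of $w$ has length at most $B_k/2$. Since $\rho$ is 1-Lipschitz and at least 1, the ratio $\rho_k/\rho_{k+1}$ lies between $1/(1+B_k)$ and $1+B_k$. Hence

$$D_k+E_kD_{k+1}\ge\frac1{\rho_k}\left[c_0B_k^2-C_0(2+B_k)+\frac{c_0E_kB_{k+1}^2}{1+B_k}\right]. \tag{19}$$

Choose $B_*$ so that $c_0B^2-C_0(2+B)\ge1$ for all $B\ge B_*$. The bracket in (19) is then at least 1 when $B_k\ge B_*$.

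Suppose instead that $B_k<B_*$. With conditional probability at least $p/(2A)$, we have both $s_{k+1}\ge0$ and $|e_{k+1}|\ge1$. On this event the output weight moves by at least $\mu_1/2$ before clipping, so

$$B_{k+1}\ge\min(\mu_2V,\ \mu_1\mu_2/2-B_*)\ge\mu_*/2-B_*.$$

If $\mu_*$ is large enough in terms of $N$, $A$, and $p$, the bracket is again at least 1.

Summing (19) and applying (17) gives

$$\sum_{k<n}E\rho_k^{-1}\le E|w_n|^2+E|w_{n+1}|^2\le Cn^{2/3}.\qquad∎$$

## Appendix D
## Proof of Theorem 4

*Lemma 2:* Under the assumptions of Lemma 1,

$$E_T\max_{k\le\tau}d(w_{T+k},w_T)\le C\min(1,\tau/\rho_T^2)\le C\min(1,\sqrt\tau/\rho_T). \tag{20}$$

*Proof:* Stop the path at time $T+\tau$, or when it first leaves the ball of radius $\rho_T/2$ about $w_T$, whichever comes first. Let $L$ be its length, including the last step.

Inside the ball, $\rho(w)\ge\rho_T/2$. Hence (15) and (16) give $E_TL\le C\tau/\rho_T$. Also $\int h'(w\cdot y)\,dy\le C/\rho_T$ throughout the ball, so $d(w,w_T)\le C|w-w_T|/\rho_T$ there.

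If the path stays in the ball, the maximum in (20) is thus at most $CL/\rho_T$. If it leaves, the same bound holds because $L\ge\rho_T/2$ and $d$ is bounded. Taking expectations, and using the boundedness of $d$ once more, proves (20). ∎

Apply Lemma 2 to the stream that is changed at time $T$. The law of $\rho_T$ is that of the unchanged run. Averaging over $T<n$ and using (6) proves (8). ∎

## Appendix E
## Proof of Theorem 5

We include the vector $u$ of a block in $\mathcal H_T$, where $T$ is the time preceding its first sample. This vector is independent of $W_T$. Note that $\ln(2p_W(x|y))=xf_W(y)-\ln\cosh f_W(y)$.

For $T<k\le T+\tau$, Jensen's inequality and (17) give, for each unit,

$$E_T\rho_{k-1}^{-1}\ge(\rho_T^3+C\tau)^{-1/3}\ge c\min(\rho_T^{-1},\tau^{-1/3}). \tag{21}$$

*Part 1:* Since $u$ is symmetric and independent of $(W_T,y_k)$, we have $E\{x_kf_{W_T}(y_k)\}=0$. Dropping the nonnegative term $\ln\cosh f$, the $k$th summand of (9) is therefore at most

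$$\sum_j|v_j|\,E\,d(w_{k-1}^j,w_T^j).$$

By (20), (21), and $\tau^{-1/2}\le\tau^{-1/3}$, this is at most $C\sqrt\tau\sum_jE\{1/\rho(w_{k-1}^j)\}$. Now sum over $k$ and use (6).

*Part 2:* Since $h$ is odd, we may assume that all $v_j>0$. Write $X=u\cdot w/|w|$. By rotational symmetry,

$$\int\tfrac12(u\cdot y)\,h(w\cdot y)\,dy=X\,g(|w|),$$

where $g(r)=\frac12\int(u\cdot y)h(ru\cdot y)\,dy$ increases from 0 to a finite limit $g_\infty>0$. Since $0\le\ln\cosh f\le f^2/2\le\frac\pi4\|v\|_1^2$,

$$g_\infty\|v\|_1-\tfrac\pi4\|v\|_1^2\le\Lambda^*\le g_\infty\|v\|_1. \tag{22}$$

Fix $\alpha\in(0,1/10)$. We show that, if $\|v\|_1$ is small enough in terms of $N$ and $\alpha$, each unit satisfies

$$\liminf\frac1n\sum_{k=1}^nE\{X_{k-1}\,g(|w_{k-1}|)\}\ge(1-6\alpha)g_\infty, \tag{23}$$

where $X_{k-1}$ is computed with the vector $u$ in force at time $k$. This implies

$$\liminf\Lambda_n\ge(1-6\alpha)g_\infty\|v\|_1-\tfrac\pi4\|v\|_1^2.$$

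Together with (22), it proves Part 2 once $\alpha$ and then $v_*$ are chosen small.

*Step 1: The norm in a typical block.* Choose $k$ uniformly from $\{1,\dots,n\}$, independently of everything else, and let $T$ be the time preceding its block. Fix $M>1$ and consider the event

$$M\tau^{1/3}\le\rho_T\le Mn^{1/3},\qquad k-T\ge\tau/M. \tag{24}$$

By (21) and (6), the first inequality fails with probability at most $CM(\tau/n)^{1/3}=o(1)$. By (17), the second fails with probability at most $C/M^3$. The third fails with probability at most $2/M$.

Condition on $k$, $W_0$, and $\mathcal H_T$, and assume (24). Stop the process when $\rho_i$ first leaves $[\rho_T/2,2\rho_T]$. By (15) and (16), the expected total variation of the stopped sequence $\rho_i$ over the block is at most $C\tau/\rho_T^2$. The stop therefore occurs within the block with probability at most $C\tau/\rho_T^3\le C/M^3$.

*Step 2: The drift of the direction.* Before the stop, $r=|w|$ is comparable to $\rho_T$ and tends to infinity uniformly. Put $u_\perp=u-Xw/r$. The second derivatives of $X$ in $w$ are $O(r^{-2})$, so the increment of $X$ is

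$$\Delta X=\frac{\mu v_j}r\,e\,h'(s)\,(u_\perp\cdot y)+O\!\left(\frac{\beta(s)}{r^2}\right). \tag{25}$$

By (15), its conditional mean is at most $C/\rho_T^2$ in absolute value, and its conditional variance is at most $C/\rho_T^3$.

Let $t=w\cdot y/r$. Given $t$, the variable $u_\perp\cdot y$ has mean zero and variance $(1-X^2)(1-t^2)/(N-1)$. Also $u\cdot y=Xt+u_\perp\cdot y$. Since the conditional mean of $e$ given $y$ is $u\cdot y/2-\tanh f$, and $|f|\le\sqrt{\pi/2}\,\|v\|_1$, the conditional mean of (25) is at least

$$\frac{\mu v_j}{r^2}\left[c_1(1-X^2)-C_1\|v\|_1\right]-\frac C{r^3},$$

where $c_1$ and $C_1$ depend only on $N$. Suppose that $C_1\|v\|_1\le c_1\alpha/2$. For large $n$, the drift is then at least $c/\rho_T^2$ whenever $|X|\le1-\alpha$. Here $c$ may depend on $\alpha$.

*Step 3: Alignment.* Let $R_i$ be the martingale part of the stopped process $X_i$, with $R_T=0$. By Kolmogorov's inequality, $|R_i|\le\alpha$ throughout the block, except with probability at most $C/(\alpha^2M^3)$.

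Assume that this holds and that there is no stop. The sequence $Y_i=X_i-R_i$ moves only by the drift. For large $n$, its steps have size at most $\alpha$, and it increases by at least $c/\rho_T^2$ whenever $|Y_i|\le1-2\alpha$.

If $X_T\ge-1+2\alpha$, then $Y_i$ exceeds $1-2\alpha$ within $C\rho_T^2\le CM^2n^{2/3}$ steps. It stays above $1-3\alpha$ for the rest of the block. Since $\tau/n^{2/3}\to\infty$, (24) implies $X_{k-1}\ge1-4\alpha$ for large $n$. Moreover, $g(|w_{k-1}|)=g_\infty-o(1)$.

Finally, $u$ is uniform and independent of $w_T$, and the density of one coordinate is nonincreasing in its absolute value. Hence $P(X_T<-1+2\alpha)\le\alpha$. On all exceptional events we use $Xg\ge-g_\infty$. The left side of (23) is thus at least

$$g_\infty\left[1-4\alpha-2\left(\alpha+\frac CM+\frac C{\alpha^2M^3}\right)\right].$$

Letting $M\to\infty$ proves (23). ∎

## Appendix F
## Proofs of Propositions 1 and 2

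*Proposition 1, Case 1:* Condition (C1) holds with $A=1$. Let $m=E\{x_n|y_n,\mathcal H_{n-1}\}$, so that $|m|\le0.6$. The conditional mean of $e^2$ is

$$1-m^2+(m-\tanh f)^2\in[0.64,\,2.56].$$

It therefore suffices to show that $\int F(w\cdot y)\,dy\ge0$, where

$$F(s)=0.64\,\psi_+(s)-2.56\,\psi_-(s)-0.07e^{-s^2}$$

and $\psi_\pm$ are the positive and negative parts of $\psi$. We have

$$\int\psi_+=\frac{\sqrt\pi}2\operatorname{erf}(1)+e^{-1}=1.1147\ldots,\qquad\int\psi_-=\int\psi_+-\frac{\sqrt\pi}2=0.2284\ldots,$$

so $\int F>0.004$. The function $F$ is even, positive for $|s|<s_0$, and negative for $|s|>s_0$, for some $s_0>0$. For $w\ne0$, the density $\chi$ of $w\cdot y$ is even and nonincreasing in $|s|$. Thus

$$\int F\chi=\int F\,(\chi-\chi(s_0))+\chi(s_0)\int F\ge0.$$

For $w=0$, use $F(0)>0$.

*Proposition 1, Case 2:* Condition also on $x_n$ and $m_n=m$. The density of $y_n$ is $E\exp(|z|\,m\cdot y-|m|^2/2)$, with $z$ standard Gaussian. This proves (C1) for any bound on $|m|$.

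The assumptions on the cost give $|e^2-1|\le0.01$. Since $|\psi(s)|\le(1+s^2)e^{-s^2}$, it suffices to show that $EH(w\cdot y_n)\ge0$ for

$$H(s)=(0.92-1.01s^2)e^{-s^2}.$$

Take the first axis along $w$ and write $w\cdot y_n=\lambda S$, where $\lambda=|w|/\sqrt N$ and $S$ is $\sqrt N$ times the first coordinate of $y_n$.

Suppose first that $S$ were normal with mean $m_1$ and variance 1, where $m_1^2\le5$. Put $\omega=2\lambda^2/(1+2\lambda^2)$. Under the law reweighted by $e^{-\lambda^2S^2}$, the second moment of $\lambda S$ is

$$\frac\omega2+\frac{m_1^2\,\omega(1-\omega)}2\le3\omega-\frac52\omega^2\le0.9.$$

Consequently, with an absolute constant $c$,

$$EH(\lambda S)\ge0.011\,Ee^{-\lambda^2S^2}\ge\frac{0.011\,e^{-5/2}}{\sqrt{1+2\lambda^2}}\ge\frac c{1+\lambda}. \tag{26}$$

Now let $R$ be the length of the last $N-1$ coordinates of $m+z_n$, and let $\phi$ be the standard normal density. The actual density of $S$ on $|t|<\sqrt N$ is

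$$E\left\{\phi\!\left(\frac{Rt}{\sqrt{N-t^2}}-m_1\right)\frac{RN}{(N-t^2)^{3/2}}\right\}.$$

Since $R/\sqrt N\to1$ in mean square, this converges to $\phi(t-m_1)$ uniformly on compact sets, and hence in $L^1$. Both convergences are uniform over $|m|^2\le5$.

For $\lambda\le1$, the resulting error in $EH(\lambda S)$ is $o(1)$. For $\lambda>1$, the region $|t|\le1$ contributes $o(1)\|H\|_1/\lambda$, and its complement contributes $o(1)\sup_{|s|\ge\lambda}|H(s)|$. The error is therefore $o(1)/(1+\lambda)$ uniformly in $\lambda$. By (26), the claim holds for all large $N$. ∎

*Proposition 2:* We use the usual convexity argument for on-line gradient descent [18]. Let $\lambda u$ attain $\Lambda_{\rm lin}$, and let $\ell_k$ be the PL cost at time $k$. Its gradient has length at most 2, so

$$\ell_k(\theta_{k-1})-\ell_k(\lambda u)\le\frac{|\theta_{k-1}-\lambda u|^2-|\theta_k-\lambda u|^2}{2\nu}+2\nu.$$

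On summing over $k$, the terms $|\theta_k|^2$ telescope across all blocks, and the cross terms telescope within each block. The expected sum is at most

$$2\nu n+C\left(\frac n\tau+1\right)\sup_kE|\theta_k|.$$

It remains to bound the supremum. With $s=\theta_{k-1}\cdot y_k$,

$$E_{k-1}\{(x_k-\tanh s)s\}\le E_{k-1}\{|s|/2-|s|\tanh|s|\}\le C-c|\theta_{k-1}|.$$

Thus $|\theta_k|$ has bounded increments and a uniformly negative drift outside a fixed ball. As in [19], a second-order expansion gives, for small $b>0$,

$$E_{k-1}e^{b|\theta_k|}\le(1-c)\,e^{b|\theta_{k-1}|}+C.$$

Hence $\sup_kE|\theta_k|\le C$. ∎
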